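\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\AND}{\mathrm{AND}}
\newcommand{\unif}{\mathcal{U}}
\DeclareMathOperator{\Tr}{Tr}

\title{Size--Width Tradeoffs for Semidefinite Relaxations\\ in the Private Release of Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to release the $k$-way marginals of a database with $d$ binary attributes under differential privacy is to add noise and then project onto a convex set $L$. The Gaussian width of $L$ bounds the number of records needed, and the size of its description governs the running time. Chandrasekaran, Thaler, Ullman and Wan obtained a polytope of width $O(d^{0.51})$ and size $\exp(d^{1-\Omega(1/\sqrt k)})$ from low-degree monomials, and asked whether other features can do better.

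We prove lower bounds for \emph{every} set with a semidefinite description that contains, for each record, a point within $\alpha$ of that record's answer to every marginal. The tradeoff is governed by approximate degree. Fix $k$ and $\alpha$, and suppose that the $\alpha$-approximate degree $t$ of $\AND_k$ is at least $2$. For $C\log d\le s\le d/C$, size $2^s$ forces width
\[
\widetilde\Omega\left(\sqrt d\,(d/s)^{(t-2)/4}\right),
\]
and when $t$ is even we construct a set that attains this bound up to logarithmic factors. For even $t\ge4$, the smallest size compatible with width $d^{0.51}$ is therefore $\exp(d^{1-0.04/(t-2)\pm o(1)})$. For $\alpha\le1/4$ we also obtain a lower bound for every $k\le d$. It shows that a set of width $\poly(d)$ for all marginals has size $\exp(\Omega(d/\log^2d))$, against the known $\exp(d/\log^{0.99}d)$. These results are unconditional. They concern relaxations and their width, and do not apply to arbitrary private algorithms.
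\end{abstract}

\section{Introduction}

A database holds $n$ records, each a string $x\in\pmo^d$ of binary attributes. A \emph{$k$-way marginal} names at most $k$ attributes, prescribes a value for each, and asks for the fraction of records that match. We would like to publish approximate answers to these queries subject to \emph{differential privacy}~\cite{DMNS06}, using as few records and as little time as possible.

For fixed $k$ and small constant error, $\widetilde\Theta(\sqrt d)$ records are necessary and sufficient~\cite{HR10,BUV14}, but the general-purpose algorithms that achieve this take time $2^{\Omega(d)}$. Polynomial time is possible with $d^{O(\sqrt k)}$ records~\cite{TUV12}. Chandrasekaran, Thaler, Ullman and Wan~\cite{CTUW14} showed that a small surplus of records already saves time. With about $d^{0.51}$ records, their algorithm answers a query in time
\[
\min\left\{\exp\big(d^{1-\Omega(1/\sqrt k)}\big),\ \exp\big(O(d/\log^{0.99}d)\big)\right\}.
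\]

These results have a common geometric description~\cite{NTZ13,DNT13,CTUW14}. The true answers lie in a polytope $K$ with $2^d$ vertices. One replaces $K$ by a simpler convex set $L$ that comes within $\alpha$, in every coordinate, of every point of $K$. We call such a set an \emph{$\alpha$-relaxation}. Noisy answers are then projected onto $L$. The result is accurate once $n$ is large compared with the Gaussian \emph{width} of $L$. The cost of projecting is governed by the \emph{size} of a linear or semidefinite program that describes $L$. (Section~\ref{sec:prelim} has the definitions.)

For $k=o(\log d)$, it is proved in~\cite{CTUW14} that the exponent $1-\Theta(1/\sqrt k)$ is the best obtainable from polynomials of low degree and low weight. That paper leaves open whether another set of features would do better. Semidefinite programs offer still more freedom. Dwork, Nikolov and Talwar~\cite{DNT13} used one to obtain optimal width and polynomial size for $k=2$. In this paper we study how much can be gained from an arbitrary semidefinite program, combined with an arbitrary way of approximating the answers.

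\subsection{Our Results}

Let $\deg_\alpha(\AND_k)$ be the least degree of a polynomial that is pointwise within $\alpha$ of the $k$-bit AND function. It is $\Theta(\sqrt k)$ for fixed $0<\alpha<1/2$, and it equals $k$ for $\alpha<2^{-k}$. Our first theorem shows that this number controls the tradeoff between size and width.

\begin{theorem}\label{thm:fixed}
Fix $k$ and $\alpha\ge0$ such that $t=\deg_\alpha(\AND_k)\ge2$, and let $t'=2\lceil t/2\rceil$. There is a constant $C=C(k,\alpha)$ such that the following hold whenever $C\log d\le s\le d/C$.
\begin{enumerate}[(i)]
\item Every $\alpha$-relaxation of the $k$-way marginals of size at most $2^s$ has width at least
\[
\frac1C\sqrt{\frac{s}{\log d}}\left(\frac ds\right)^{t/4}.
\]
This holds even for the width under the uniform distribution on marginals of order $k$.
\item Some $\alpha$-relaxation of size at most $2^s$ has, under every distribution on queries, width at most
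\[
C\sqrt s\left(\frac{d\log d}{s}\right)^{t'/4}.
\]
\end{enumerate}
\end{theorem}

For even $t$ the two bounds agree up to logarithmic factors. Table~\ref{tab} compares them with earlier constructions. At the database size studied in~\cite{CTUW14}, the theorem reads as follows.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Reference & Logarithm of size & Width\\
\hline
$K$ itself~\cite{HR10,NTZ13} & $d$ & $O(\sqrt d)$\\
\cite{TUV12} & $O(\log d)$ & $O(d^{t/2})$\\
\cite{DNT13} & $O(\log d)$ & $O(d^{\lceil k/2\rceil/2})$\\
\cite{CTUW14} & $s$ & $\widetilde O(\sqrt d\,(d/s)^{t-1/2})$\\
This paper, construction & $s$ & $\widetilde O(\sqrt d\,(d/s)^{(t'-2)/4})$\\
This paper, every relaxation & $s$ & $\widetilde\Omega(\sqrt d\,(d/s)^{(t-2)/4})$\\
\hline
\end{tabular}
\caption{Size and width of $\alpha$-relaxations for fixed $k$, with $t,t',s$ as in Theorem~\ref{thm:fixed}. Earlier algorithms are restated as relaxations, using an approximating polynomial of optimal degree.}
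\label{tab}
\end{table}

\begin{corollary}\label{cor:051}
Fix $k$ and $\alpha$ with $t=\deg_\alpha(\AND_k)\ge3$. The least size $r$ of an $\alpha$-relaxation of width at most $d^{0.51}$ satisfies
\[
d^{\,1-\frac{0.04}{t-2}-o(1)}\ \le\ \log r\ \le\ d^{\,1-\frac{0.04}{t'-2}+o(1)}.
\]
\end{corollary}

The construction of~\cite{CTUW14} gives the exponent $1-0.01/(t-1/2)$. Semidefinite programming therefore improves the constant in their $\Omega(1/\sqrt k)$ by a factor that tends to $4$ as $k$ grows, and no semidefinite relaxation improves it by more.

Our second theorem allows $k$ to grow with $d$.

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ with the following property. Let $1\le k\le d$ and $W\ge d\ge2$. If a $(1/4)$-relaxation of the $k$-way marginals has size $r$ and width at most $W$, then
\[
\log(rW)\ \ge\ \frac{d}{C\,W^{C/\sqrt k}\,\log^2W}.
\]
\end{theorem}

In particular, when $k\ge\log^2d$, polynomial width requires size $\exp(\Omega(d/\log^2d))$. A feature space is a special kind of relaxation, so the question of~\cite{CTUW14} is answered as a special case.

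\begin{corollary}\label{cor:features}
Consider $N$ functions from the $d$-bit inputs of Hamming weight at most $k$ to $[-1,1]$. Suppose that every monotone disjunction is within $1/4$, on all these inputs, of a linear combination of the functions with $L_1$-weight $d^{O(1)}$. Then
\[
\log N\ \ge\ \Omega\big(d^{1-O(1/\sqrt k)}/\log^2d\big)-O(\log d).
\]
\end{corollary}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item For fixed $k$, Theorem~\ref{thm:fixed} shows that relaxations of polynomial size have width $\widetilde\Omega(d^{t/4})$. Taking $\alpha=0$, the relaxation of~\cite{DNT13} has optimal width among exact relaxations of polynomial size, up to logarithmic factors, for every even $k$.
\item For $k=d$, Theorem~\ref{thm:all} shows that every $(1/4)$-relaxation has size or width $2^{\Omega(d^{1/3})}$.
\item The lower bounds assume no symmetry of $L$. The point of $L$ that approximates a record may depend on all $d$ attributes in any way.
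\end{enumerate}

\subsection{Techniques}

For the upper bound, we replace each marginal by a polynomial of degree $t$, and relax the monomials using a moment matrix indexed by sets of about $s/\log d$ attributes. The width is bounded with a reweighted Kikuchi matrix, a known tool from the refutation of constraint satisfaction problems~\cite{WEM19,GKM22,HKM23}.

The lower bound says that nothing beats this two-step recipe by more than the stated gap. There are two difficulties. The approximations need not be polynomials, and the program need not be built from moments.

We handle the first with a dual polynomial $\psi$ for $\AND_k$, applied to every choice of attributes and values as in Sherstov's pattern matrix method~\cite{She11}. This assigns to each record $x$ a vector $u(x)$ indexed by queries. Every pointwise approximation of the answers correlates with $u(x)$ on average. Since $\psi$ has no terms of degree below $t$, the vectors of two random records are nearly orthogonal, even when measured by high moments.

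For the second, consider the random objective $\sigma$ in the definition of width, and bias it in the direction $u(x)$. We truncate the density of the biased objective to low degree. This is pseudo-calibration~\cite{BHKKMP16}, which Brown-Cohen and Raghavendra~\cite{BCR20} applied to general linear programs. By near-orthogonality, the truncated bias has little effect on the average optimum over $L$. It does raise the value of the point that approximates $x$. If the width is too small, the optimum minus the value of a feasible point then has a very negative average under the truncated density. But for a small semidefinite program this difference becomes, after smoothing $\sigma$, close to a sum of squares of low-degree polynomials in $\sigma$. On such squares the truncated density agrees with the true one, so their average is nonnegative.

\subsection{Related Work}

\paragraph{Other Results on Releasing Marginals.}
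The projection mechanism is due to Nikolov, Talwar and Zhang~\cite{NTZ13}, and its use with relaxations to~\cite{DNT13}. Ullman and Vadhan~\cite{UV11} proved cryptographic hardness for algorithms that output synthetic data. That result does not cover projections onto a relaxation, whose output need not come from any database. If each record only has to be approximated on most queries under the uniform distribution, then much lower degree suffices~\cite{FK14}. So the pointwise requirement in our definition matters.

\paragraph{Relationship with Results in Approximation Theory.}
Tradeoffs between the degree and the weight of approximating polynomials appear in~\cite{STT12,CTUW14,BMTW19,HV22}. They fix the monomial basis. The approximate rank bounds of~\cite{She11} hold for any basis, but they bound the dimension of a relaxation, which for fixed $k$ is only polynomial in $d$.

\paragraph{Relationship with Lower Bounds for Extended Formulations.}
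Lee, Raghavendra and Steurer~\cite{LRS15} proved superpolynomial lower bounds for general semidefinite programs by approximating positive semidefinite factors with squares of low-degree polynomials. Exponential bounds were obtained recently for matching~\cite{Ope26} and for approximating constraint satisfaction problems~\cite{KL26,BI26}. Kothari and Lin~\cite{KL26} do so by lifting sum-of-squares lower bounds for a function smoothed by noise. Lemma~\ref{lem:sqrt} belongs to this circle of ideas, and we do not claim it as new. We prove it in full because we need explicit parameters.

For random objectives, \cite{BCR20} gives subexponential bounds for linear programs. For degree-$t$ parities, the exponent $(t-2)/4$ is the familiar one for the sum-of-squares hierarchy~\cite{Gri01,Sch08,RRS17}. To our knowledge, the results above concern programs that represent each solution exactly. Here every coordinate may be perturbed by a constant, which is enough to lower the relevant degree from $k$ to $\Theta(\sqrt k)$. Our contribution is to show that, for all semidefinite programs, this freedom lowers the degree to $\deg_\alpha(\AND_k)$ and no further.

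\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} contains definitions and standard facts. Section~\ref{sec:privacy} recalls how relaxations yield private algorithms. Section~\ref{sec:upper} gives the construction, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the base-$2$ logarithm. All matrices are real, and PSD means symmetric positive semidefinite.

\subsection{Marginals and Privacy}

A randomized algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal A(D)\in S]\le e^\eps\Pr[\mathcal A(D')\in S]+\delta$ for all events $S$ and all databases $D,D'$ that differ in one record.

Let $\AND_j\colon\pmo^j\to\{0,1\}$ be the indicator of the all-ones string. A marginal of \emph{order} $j$ is a pair $q=(I,b)$ with $I\subseteq[d]$, $|I|=j$ and $b\in\pmo^I$. Its value on a record is $q(x)=\AND_j(x_I\circ b)$, where $\circ$ is the coordinatewise product. Its value $q(D)$ on a database is the average over the records. Let $\cQ$ be the set of marginals of order at most $k$, and let $\unif_j$ be the uniform distribution on those of order exactly $j$.

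\subsection{Relaxations}

\begin{definition}[Relaxation and Size]
A convex set $L\subseteq\R^{\cQ}$ is an \emph{$\alpha$-relaxation} of the $k$-way marginals if for every $x\in\pmo^d$ there is a point $P(x)\in L$ with
\[
|P_q(x)-q(x)|\le\alpha\qquad\text{for all }q\in\cQ.
\]
It has \emph{size} at most $r$ if it is an affine image of the intersection of the cone of $r\times r$ PSD matrices with an affine subspace.
\end{definition}

A polytope with $r$ vertices has size at most $r$. So does any projection of a polytope with $r$ facets.

\begin{definition}[Width]
For a distribution $\pi$ on $\cQ$, and independent standard Gaussians $g_q$, let
\[
w(L,\pi)=\E_g\ \sup_{z\in L}\ \sum_{q\in\cQ}\sqrt{\pi_q}\,g_qz_q .
\]
The \emph{width} of $L$ is $w(L)=\sup_\pi w(L,\pi)$.
\end{definition}

Deleting the coordinates of order greater than $j$ gives an $\alpha$-relaxation of the $j$-way marginals. This increases neither size nor width.

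\subsection{Polynomials and Matrices}

For $\sigma\in\pmo^m$ let $\chi_S(\sigma)=\prod_{i\in S}\sigma_i$. A scalar or matrix function $F$ on the cube has a Fourier expansion $F=\sum_S\widehat F(S)\chi_S$. The noise operator is $T_\rho F=\sum_S\rho^{|S|}\widehat F(S)\chi_S$. We write $|A|$ for the Frobenius norm of a matrix $A$, and $\|F\|_p=(\E_\sigma|F(\sigma)|^p)^{1/p}$ with $\sigma$ uniform.

\begin{fact}[\cite{NS94}]\label{fact:ns}
$\deg_{1/3}(\AND_k)\ge\sqrt{k/6}$.
\end{fact}

\begin{fact}[Hypercontractivity, see~\cite{OD14}]\label{fact:hyper}
If $F$ has degree at most $j$ and $p\ge2$, then $\|F\|_p\le(p-1)^{j/2}\|F\|_2$.
\end{fact}

The matrix case of Fact~\ref{fact:hyper} follows from the scalar case by the triangle inequality in $L_{p/2}$, applied to the squares of the entries.

\begin{fact}[Araki--Lieb--Thirring~\cite{Ara90}]\label{fact:alt}
If $S$ and $A$ are PSD and $p\ge1$, then $\Tr\big((SAS)^p\big)\le\Tr(A^pS^{2p})$.
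\end{fact}

\begin{fact}[Matrix Gaussian series, see~\cite{Tro15}]\label{fact:series}
For symmetric $N\times N$ matrices $H_j$ and independent standard Gaussians $g_j$,
\[
\E\,\lambda_{\max}\Big(\sum_jg_jH_j\Big)\le\Big(2\ln N\cdot\lambda_{\max}\Big(\sum_jH_j^2\Big)\Big)^{1/2}.
\]
\end{fact}

We also use H\"older's inequality for traces: $\Tr(AB)\le(\Tr A^p)^{1/p}(\Tr B^{p'})^{1/p'}$ for PSD matrices $A,B$ and $1/p+1/p'=1$.

\section{From Relaxations to Private Data Release}\label{sec:privacy}

This section explains the role of width. Its contents are known~\cite{NTZ13,DNT13,CTUW14}.

\begin{theorem}[Variant of~\cite{NTZ13,DNT13}]\label{thm:project}
Let $L$ be a compact $\alpha$-relaxation with $\alpha\le1/2$, let $\pi$ be a distribution on $\cQ$, and let $0<\eps,\delta\le1/2$. There is an $(\eps,\delta)$-differentially private mechanism that makes one weighted least-squares projection onto $L$ and outputs $z$ with
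\[
\Big(\E\sum_q\pi_q\,(z_q-q(D))^2\Big)^{1/2}\le\alpha+O\left(\frac{w(L,\pi)\sqrt{\log(1/\delta)}}{\eps n}\right)^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $a\in L$ be the average of $P(x)$ over the records, and let $\Pi=\mathrm{diag}(\sqrt{\pi_q})$. Changing one record moves $\Pi a$ by at most $2/n$ in Euclidean norm. So $y=\Pi a+\tau g$ is private for some $\tau=O(\sqrt{\log(1/\delta)}/(\eps n))$. Output a point $z\in L$ that minimizes $|\Pi z-y|$. Optimality gives $\langle y-\Pi z,\Pi a-\Pi z\rangle\le0$, that is, $|\Pi(z-a)|^2\le\tau\langle g,\Pi(z-a)\rangle$. The right side has expectation at most $\tau\,w(L,\pi)$. Finally, $|a_q-q(D)|\le\alpha$ for all $q$.
\end{proof}

Worst-case error is obtained in~\cite{DNT13} by boosting over distributions $\pi$, which is why $w(L)$ takes a supremum. Low-weight approximations fit the framework as follows.

\begin{fact}\label{fact:features}
Let $\phi_1,\dots,\phi_N\in[-1,1]^{\cQ}$. Suppose that for each record $x$, the vector $(q(x))_q$ is pointwise within $\alpha$ of a linear combination of the $\phi_i$ with $L_1$-weight at most $W_0$. Then $L=W_0\cdot\mathrm{conv}\{\pm\phi_i\}$ is an $\alpha$-relaxation of size at most $2N$ and width at most $W_0\sqrt{2\ln(2N)}$.
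\end{fact}

Indeed, $w(L,\pi)$ is the expected maximum of $2N$ centered Gaussians, each of variance at most $W_0^2$.

\section{Upper Bounds}\label{sec:upper}

We first relax the parities of an even degree $t'$ on $d'$ variables. Let $t'\le\ell\le d'/2$ and $N=\binom{d'}{\ell}$. Let $\cX$ be the set of PSD matrices $X$, indexed by the $\ell$-subsets of $[d']$, such that $X$ has unit diagonal and $X_{U,V}$ depends only on the symmetric difference $U\triangle V$.

For $|E|=t'$, let $y_E(X)$ be the common value of the entries with $U\triangle V=E$. Each $x\in\pmo^{d'}$ gives a matrix $X_{U,V}=\chi_U(x)\chi_V(x)$ in $\cX$, and for this matrix $y_E(X)=\chi_E(x)$. Let
\begin{equation}\label{eq:phi}
\varphi=\binom{t'}{t'/2}\binom{d'-t'}{\ell-t'/2}\Big/\binom{d'}{\ell}=\Omega_{t'}\big((\ell/d')^{t'/2}\big)
\end{equation}
be the fraction of sets $U$ that contain exactly half of a given $E$. The next lemma uses the reweighting idea of Hsieh, Kothari and Mohanty~\cite{HKM23}.

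\begin{lemma}\label{lem:kikuchi}
For any finite list of $t'$-sets $E_j$, and any reals $a_j$ with $\sum_ja_j^2\le1$,
\[
\E_g\ \sup_{X\in\cX}\ \sum_ja_jg_j\,y_{E_j}(X)\le2\sqrt{2\ln N/\varphi}.
\]
\end{lemma}

\begin{proof}
Let $A_j$ have entry $1$ at $(U,V)$ if $U\triangle V=E_j$, and $0$ elsewhere. It is the adjacency matrix of a matching that covers $\varphi N$ vertices. So $A_j^2$ is diagonal with trace $\varphi N$, and $\Tr(A_jX)=\varphi N\,y_{E_j}(X)$. Define
\[
\Delta=\varphi I+\sum_ja_j^2A_j^2,\qquad H_j=a_j\Delta^{-1/2}A_j\Delta^{-1/2},\qquad H=\sum_jg_jH_j.
\]
Since $\Delta^{-1}\preceq\varphi^{-1}I$, we have
\[
\sum_jH_j^2\preceq\varphi^{-1}\Delta^{-1/2}\Big(\sum_ja_j^2A_j^2\Big)\Delta^{-1/2}\preceq\varphi^{-1}I.
\]
Fact~\ref{fact:series} gives $\E\lambda_{\max}(H)\le\sqrt{2\ln N/\varphi}$. Also $\lambda_{\max}(H)\ge0$, because $H$ has zero diagonal. The matrix $\Delta$ is diagonal, so $\Tr(\Delta X)=\Tr\Delta\le2\varphi N$ for all $X\in\cX$. Therefore
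\[
\varphi N\sum_ja_jg_j\,y_{E_j}(X)=\Tr\big(H\Delta^{1/2}X\Delta^{1/2}\big)\le2\varphi N\,\lambda_{\max}(H).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(ii)]
Every $q\in\cQ$ is pointwise within $\alpha$ of a polynomial $p_q$ of degree at most $t$ in the attributes that $q$ names. This polynomial has at most $2^k$ Fourier coefficients. Each has absolute value at most $1+\alpha\le2$.

Append $t'$ attributes equal to $1$ to every record, and let $d'=d+t'$. Padding the monomials with the new attributes, we can write
\[
p_q=\sum_{i=1}^{2^k}c_{q,i}\,\chi_{E(q,i)},\qquad|E(q,i)|=t',\qquad|c_{q,i}|\le2.
\]
Take $\ell=\lfloor s/\log d'\rfloor$. If $C$ is large enough, then $t'\le\ell\le d'/2$. Let $L$ be the image of $\cX$ under the linear map $z_q=\sum_ic_{q,i}\,y_{E(q,i)}(X)$. It contains $(p_q(x))_q$ for every record $x$, so it is an $\alpha$-relaxation. Its size is at most $N\le2^s$.

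Given $\pi$, apply Lemma~\ref{lem:kikuchi} once for each $i$, with $a_q=\sqrt{\pi_q}\,c_{q,i}/2$. By~\eqref{eq:phi},
\[
w(L,\pi)\le2^{k+2}\sqrt{2\ln N/\varphi}=O_k\Big(\sqrt s\,\big(d\log d/s\big)^{t'/4}\Big).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

All of our lower bounds follow from one inequality.

\begin{theorem}\label{thm:main}
Let $2\le t\le k\le d$ and $\gamma>0$. Suppose that every polynomial of degree less than $t$ differs from $\AND_k$ by at least $\alpha+\gamma$ at some input. Let $L$ be an $\alpha$-relaxation of the $k$-way marginals of size at most $r$, and let $m=2^k\binom dk$. Then for every integer $\ell$ with $1\le\ell\le td/(60k^2)$,
\[
r^{3/\ell}\cdot w(L,\unif_k)\ \ge\ \frac{\gamma}{10^4}\sqrt{\frac{\ell}{\log m}}\left(\frac{td}{15k^2\ell}\right)^{t/4}.
\]
\end{theorem}

\paragraph{Outline of the proof.}
Section~\ref{sec:duality} turns the hypotheses into a dual polynomial and a factorization of the slack of $L$. Section~\ref{sec:sqrt} shows that the factor that depends on the objective has, after smoothing, a square root concentrated on low degrees. Section~\ref{sec:density} builds a truncated density from the dual polynomial. Section~\ref{sec:proof} averages the smoothed slack against this density in two ways.

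\subsection{Duality Lemmas}\label{sec:duality}

\begin{lemma}[Dual polynomial]\label{lem:dual}
Under the hypothesis of Theorem~\ref{thm:main}, there is a symmetric function $\psi\colon\pmo^k\to\R$ with
\[
\E|\psi|\le1,\qquad\widehat\psi(S)=0\ \text{ for }|S|<t,\qquad\E[\psi\cdot\AND_k]\ge\alpha+\gamma.
\]
In particular $|\widehat\psi(S)|\le1$ for all $S$, and $|\psi|\le2^k$ everywhere.
\end{lemma}

\begin{proof}
Apart from symmetry, this is linear programming duality for best uniform approximation (see~\cite{She11}). Averaging $\psi$ over permutations of the variables preserves the three conditions.
\end{proof}

The next lemma is the factorization theorem of~\cite{FMPTW15,GPT13}, with a rescaling in the spirit of~\cite{BDP15}.

\begin{lemma}[Factorization]\label{lem:factor}
Let $L\subseteq\R^m$ be bounded and of size at most $r$, and let $v(x)\in L$ for each record $x$. For $\sigma\in\pmo^m$ put
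\[
h(\sigma)=\sup_{z\in L}\langle\sigma,z\rangle,\qquad M_x(\sigma)=h(\sigma)-\langle\sigma,v(x)\rangle.
\]
There are PSD matrices $A_x$ and $B(\sigma)$, of a common order at most $r$, such that
\[
M_x(\sigma)=\Tr\big(A_xB(\sigma)\big),\qquad\|\Tr B\|_2\le r,\qquad\Tr A_x\le\|M_x\|_2.
\]
\end{lemma}

\begin{proof}
If all $M_x$ vanish, take zero matrices. Otherwise let $\Phi$ be the affine map that takes a slice of the PSD cone onto $L$. The smallest face of the cone that contains the slice is a PSD cone of order at most $r$. Passing to it, we may assume that the slice contains a positive definite matrix. Strong duality then holds, and the dual optimum is attained. So for each $\sigma$ there is a PSD matrix $B(\sigma)$ with $h(\sigma)-\langle\sigma,\Phi(X)\rangle=\Tr(XB(\sigma))$ for all $X$ in the slice. Let $A_x$ be a preimage of $v(x)$ in the slice.

Compress all the matrices to the span of the ranges of the $B(\sigma)$. Among the functions $f\ge0$ with $\|f\|_2\le1$, choose one that maximizes $\det\E[fB]$. The maximum is positive. Replacing $B$ by $SBS$ and $A_x$ by $S^{-1}A_xS^{-1}$, where $S=\E[fB]^{-1/2}$, we may assume that $\E[fB]=I$.

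For any other such function $f'$, the derivative of $\ln\det$ at $I$ in the direction $\E[f'B]-I$ is at most $0$. Hence $\E[f'\Tr B]\le r$. Taking $f'$ proportional to $\Tr B$ gives $\|\Tr B\|_2\le r$. Finally, $\Tr A_x=\E[fM_x]\le\|M_x\|_2$.
\end{proof}

\subsection{Square Roots of Smoothed Matrix Functions}\label{sec:sqrt}

\begin{lemma}\label{lem:sqrt}
Let $m\ge4$, $0<\theta\le1/2$ and $\rho=\theta/(4\sqrt{\log m})$. Let $B$ map $\pmo^m$ to $r\times r$ PSD matrices. There is a function $F$ on $\pmo^m$, with rectangular matrices as values, such that
\[
T_\rho B=F^\top F\qquad\text{and}\qquad\sum_{S\subseteq[m]}\theta^{-|S|}\,|\widehat F(S)|^2\le2\sqrt r\,\|\Tr B\|_2.
\]
\end{lemma}

We begin with one variable. The inequality must hold with constant exactly $1$, because it will be applied $m$ times.

\begin{lemma}\label{lem:twopoint}
Let $p\ge2$, $p'=p/(p-1)$, $0<\theta\le1$ and $\rho=\theta/(4\sqrt p)$. Let $B_\pm=B_0\pm B_1$ be two PSD matrices. There is a PSD matrix $Y$ of twice their order such that, with $V_\pm=\begin{pmatrix}I\\\pm\theta I\end{pmatrix}$,
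\[
V_\pm^\top YV_\pm=B_0\pm\rho B_1\qquad\text{and}\qquad\Tr Y^{p'}\le\tfrac12\big(\Tr B_+^{p'}+\Tr B_-^{p'}\big).
\]
\end{lemma}

\begin{proof}
We may assume that $B_\pm$ are positive definite. The general case follows by adding a small multiple of $I$ and passing to a convergent subsequence, since the resulting matrices $Y$ are bounded.

\emph{Construction.} Let $N_\pm=B_0\pm\rho B_1=\frac{1+\rho}2B_\pm+\frac{1-\rho}2B_\mp$. With $c=\frac{1+\rho}{1-\rho}$ we have $c^{-1}N_-\preceq N_+\preceq cN_-$. The positive definite matrix
\[
G=N_-^{-1/2}\big(N_-^{1/2}N_+N_-^{1/2}\big)^{1/2}N_-^{-1/2}
\]
satisfies $GN_-G=N_+$. If $Gv=gv$ with $v\ne0$, then $g^2\,v^\top N_-v=v^\top N_+v$, so $c^{-1}\le g\le c$. Hence the symmetric matrix $\Gamma=\rho^{-1}(G-I)(G+I)^{-1}$ has its eigenvalues in $[-1,1]$, and $G=(I+\rho\Gamma)(I-\rho\Gamma)^{-1}$.

Put $Z=(I-\rho\Gamma)^{-1}N_-(I-\rho\Gamma)^{-1}$. Then $N_\pm=(I\pm\rho\Gamma)Z(I\pm\rho\Gamma)$, and so
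\begin{equation}\label{eq:B01}
B_0=Z+\rho^2\Gamma Z\Gamma,\qquad B_1=\Gamma Z+Z\Gamma.
\end{equation}
Let $\eta=\rho/\theta=1/(4\sqrt p)$, and define
\[
U=\begin{pmatrix}I\\\eta\Gamma\end{pmatrix},\qquad Y=UZU^\top.
\]
Since $V_\pm^\top U=I\pm\rho\Gamma$, we have $V_\pm^\top YV_\pm=N_\pm$, as required. Write $a=\Tr Z^{p'}$ and $b=\Tr(Z^{p'}\Gamma^2)\ge0$.

\emph{Upper bound for $Y$.} The nonzero eigenvalues of $Y$ are those of $Z^{1/2}(I+\eta^2\Gamma^2)Z^{1/2}$. Since $p'\le2$, we have $(1+u)^{p'}\le1+3u$ on $[0,1]$. By Fact~\ref{fact:alt},
\begin{equation}\label{eq:Yupper}
\Tr Y^{p'}\le\Tr\big(Z^{p'}(I+\eta^2\Gamma^2)^{p'}\big)\le a+\frac{3b}{16p}.
\end{equation}

\emph{Lower bound for $B_\pm$.} Let $\xi=1/(4p)$ and $J_\pm=(I\pm\xi\Gamma)Z^{p'-1}(I\pm\xi\Gamma)$. The inequalities of H\"older and Young give
\begin{equation}\label{eq:young}
\Tr B_\pm^{p'}\ge p'\Tr(B_\pm J_\pm)-(p'-1)\Tr J_\pm^p.
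\end{equation}
For $|u|\le1$, the average of $(1+\xi u)^{2p}$ and $(1-\xi u)^{2p}$ is at most $\cosh(u/2)\le1+u^2/4$. Since $(p'-1)p=p'$, Fact~\ref{fact:alt} gives
\[
\frac12\sum_\pm\Tr J_\pm^p\le\frac12\sum_\pm\Tr\big(Z^{p'}(I\pm\xi\Gamma)^{2p}\big)\le a+\frac b4.
\]
A product of two PSD matrices has nonnegative trace. So by~\eqref{eq:B01},
\begin{align*}
\frac12\sum_\pm\Tr(B_\pm J_\pm)
&=\Tr\big(B_0(Z^{p'-1}+\xi^2\Gamma Z^{p'-1}\Gamma)\big)+\xi\Tr\big(B_1(\Gamma Z^{p'-1}+Z^{p'-1}\Gamma)\big)\\
&\ge a+\xi\big(2b+2\Tr(\Gamma Z\Gamma Z^{p'-1})\big)\ \ge\ a+\frac b{2p}.
\end{align*}
Substituting into~\eqref{eq:young} and using $p'/p=p'-1\ge1/p$, we get
\[
\frac12\sum_\pm\Tr B_\pm^{p'}\ge a+\frac{(p'-1)b}4\ge a+\frac b{4p}.
\]
Together with~\eqref{eq:Yupper}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
Let $p=\log m$ and $Y_0=B$. Suppose that $Y_{i-1}$ is a PSD-valued function of $\sigma_i,\dots,\sigma_m$. For each setting of $\sigma_{i+1},\dots,\sigma_m$, apply Lemma~\ref{lem:twopoint} to its two values. This gives a PSD-valued function $Y_i$ of $\sigma_{i+1},\dots,\sigma_m$ with $\E\Tr Y_i^{p'}\le\E\Tr Y_{i-1}^{p'}$. Applying the noise operator to $Y_{i-1}$ in coordinate $i$ yields $V_{\sigma_i}^\top Y_iV_{\sigma_i}$.

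Noise in later coordinates commutes with multiplication by $V_{\sigma_i}$. So the final matrix $Y=Y_m$ satisfies
\[
T_\rho B(\sigma)=V(\sigma)^\top Y\,V(\sigma),\qquad\Tr Y^{p'}\le\E\Tr B^{p'}\le\E(\Tr B)^{p'}\le\|\Tr B\|_2^{p'}.
\]
Here $V(\sigma)=V_{\sigma_m}\cdots V_{\sigma_1}$ is a column of blocks $\theta^{|S|}\chi_S(\sigma)I_r$, one for each $S\subseteq[m]$.

Set $F(\sigma)=Y^{1/2}V(\sigma)$. Then $|\widehat F(S)|^2=\theta^{2|S|}\Tr Y_{S,S}$, where $Y_{S,S}$ is a diagonal block of $Y$. Let $\Theta$ be block diagonal with blocks $\theta^{|S|}I_r$. Since $\theta^p\le1/m$, we have $\Tr\Theta^p=r(1+\theta^p)^m\le er$. By H\"older's inequality and $p\ge2$,
\[
\sum_S\theta^{-|S|}|\widehat F(S)|^2=\Tr(\Theta Y)\le(er)^{1/p}\,\|\Tr B\|_2\le2\sqrt r\,\|\Tr B\|_2.\qedhere
\]
\end{proof}

\subsection{A Truncated Density from the Dual Polynomial}\label{sec:density}

Fix parameters as in Theorem~\ref{thm:main}, and identify $[m]$ with the marginals of order exactly $k$. Let $\psi$ be given by Lemma~\ref{lem:dual}. For $q=(I,b)$ put $\psi_q(x)=\psi(x_I\circ b)$. Define
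\[
\beta=\frac{15k^2\ell}{td}\le\frac14,\qquad\lambda=\frac{\sqrt\ell}{3}\,\beta^{-t/4},\qquad u_q(x)=\frac{\lambda}{\sqrt m}\,\psi_q(x),
\]
and, for $\sigma\in\pmo^m$,
\[
\mu_x(\sigma)=\sum_{T\subseteq[m],\ |T|\le2\ell}\ \prod_{q\in T}u_q(x)\,\sigma_q .
\]
Below, $x$ and $x'$ are independent and uniform in $\pmo^d$.

\begin{lemma}\label{lem:density}
The functions $\mu_x$ have the following properties.
\begin{enumerate}[(i)]
\item If $f\colon\pmo^m\to\R$ is nonnegative and has degree at most $2\ell$, then $\E_\sigma[\mu_xf]\ge0$ for every $x$.
\item If $a(x)$ is a scalar or matrix with $|a(x)|\le1$ for all $x$, then the function $\sigma\mapsto\E_x[\mu_x(\sigma)a(x)]$ has $L_2$-norm at most $\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The hypotheses $2\le t\le k$ and $1\le\ell\le td/(60k^2)$ imply $d\ge60k$ and $\lambda^2\le(d/15k)^{t/2}$. Since $m\ge(2d/k)^k$,
\[
u_q(x)^2\le\frac{\lambda^24^k}{m}\le\Big(\frac d{15k}\Big)^{t/2}\Big(\frac{2k}d\Big)^k\le1.
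\]
So $\prod_q(1+u_q(x)\sigma_q)$ is nonnegative. Its Fourier coefficients of degree at most $2\ell$ are those of $\mu_x$. The two functions therefore have the same inner product with $f$.

(ii) We first bound the moments of $\langle u(x),u(x')\rangle$. Let $\widehat\psi_j$ be the common value of the Fourier coefficients of $\psi$ of degree $j$. Averaging over the sign pattern $b$ removes all cross terms. Averaging then over $I$ gives
\[
\langle u(x),u(x')\rangle=\lambda^2\sum_{j=t}^k\binom kj\,\widehat\psi_j^{\,2}\,e_j(x\circ x'),\qquad\text{where }\ e_j=\binom dj^{-1}\sum_{S\subseteq[d],\,|S|=j}\chi_S.
\]
We have $\|e_j\|_2=\binom dj^{-1/2}\le(j/d)^{j/2}$. Hence $\|e_j\|_i\le(ij/d)^{j/2}$ for every integer $i\ge1$, by Fact~\ref{fact:hyper} when $i\ge2$ and by monotonicity of norms when $i=1$.

Let $1\le i\le2\ell$. Using $\binom kj\le(ek/j)^j$, $|\widehat\psi_j|\le1$ and $2e^2\le15$, we get
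\[
\big(\E|\langle u(x),u(x')\rangle|^i\big)^{1/i}
\le\lambda^2\sum_{j=t}^k\Big(\frac{e^2k^2i}{jd}\Big)^{j/2}
\le\lambda^2\sum_{j\ge t}\Big(\frac{\beta i}{2\ell}\Big)^{j/2}
\le2\lambda^2\Big(\frac{\beta i}{2\ell}\Big)^{t/2}
\le\frac i9.
\]
The third inequality uses $\beta\le1/4$, and the last uses $t\ge2$.

Now apply Parseval's identity. Each set $T$ of size $i$ has $i!$ orderings, and adding the tuples with repeated entries only increases the sum. So
\begin{align*}
\big\|\E_x[\mu_x\,a(x)]\big\|_2^2
&\le\sum_{i=0}^{2\ell}\frac1{i!}\sum_{q_1,\dots,q_i}\Big|\E_x\big[a(x)\,u_{q_1}(x)\cdots u_{q_i}(x)\big]\Big|^2\\
&=\sum_{i=0}^{2\ell}\frac1{i!}\,\E\big[\langle a(x),a(x')\rangle\,\langle u(x),u(x')\rangle^i\big]\\
&\le1+\sum_{i=1}^{2\ell}\frac{(i/9)^i}{i!}\ \le\ \sum_{i\ge0}(e/9)^i\ \le\ 2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $w=w(L,\unif_k)$, which we may assume is finite. Fix $z^0\in L$. Replace $L$ by its image under the map $z\mapsto(z-z^0)/\sqrt m$, restricted to the marginals of order $k$, and let $v(x)$ be the image of $P(x)$. The new set lies in $\R^m$, has size at most $r$, and contains $0$. Its support function $h(y)=\sup_{z\in L}\langle y,z\rangle$ is nonnegative, and $\E h(g)=w$ for a standard Gaussian vector $g$.

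\paragraph{1. Norm bounds.}
Let $R=\sup_{z\in L}|z|$. For each $z\in L$ we have $h(g)\ge\max\{0,\langle g,z\rangle\}$, so $R\le\sqrt{2\pi}\,w$. The function $h$ is $R$-Lipschitz, so the Gaussian Poincar\'e inequality gives $\E h(g)^2\le w^2+R^2\le(1+2\pi)w^2$. Conditioned on its sign vector $\sigma$, the vector $g$ has mean $\sqrt{2/\pi}\,\sigma$. By Jensen's inequality, the restriction of $h$ to the cube satisfies
\[
\|h\|_2\le\sqrt{\tfrac\pi2(1+2\pi)}\;w\le3.4\,w.
\]
The slack $M_x(\sigma)=h(\sigma)-\langle\sigma,v(x)\rangle$ therefore has $\|M_x\|_2\le\|h\|_2+R\le6w$.

Take $A_x$ and $B$ from Lemma~\ref{lem:factor}, padded with zeros to order $r$. Then $|A_x|\le\Tr A_x\le6w$ and $\|\Tr B\|_2\le r$. Set
\[
\theta=\frac{r^{-3/\ell}}{27},\qquad\rho=\frac{\theta}{4\sqrt{\log m}},\qquad\Psi=\E_{x,\sigma}\big[\mu_x(\sigma)\cdot T_\rho M_x(\sigma)\big].
\]

\paragraph{2. An upper bound on $\Psi$.}
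We have $T_\rho M_x=T_\rho h-\rho\langle\sigma,v(x)\rangle$. By Lemma~\ref{lem:density}(ii) with $a=1$, the first term contributes at most $\sqrt2\,\|h\|_2\le5w$ to $\Psi$.

For the second term, $\E_\sigma[\mu_x(\sigma)\sigma_q]=u_q(x)$. By Lemma~\ref{lem:dual}, each $\psi_q$ has mean zero, and
\[
\E_x\big[\psi_q(x)(P_q(x)-z_q^0)\big]\ge\E_x\big[\psi_q(x)q(x)\big]-\alpha\,\E_x|\psi_q(x)|\ge\gamma.
\]
Summing over the $m$ queries gives $\E_x\langle u(x),v(x)\rangle\ge\lambda\gamma$. Hence
\begin{equation}\label{eq:Psiupper}
\Psi\le5w-\rho\lambda\gamma.
\end{equation}

\paragraph{3. A lower bound on $\Psi$.}
Write $T_\rho B=F^\top F$ as in Lemma~\ref{lem:sqrt}. Split $F=F_0+F_1$, where $F_0$ is the part of degree at most $\ell$. Let $\Lambda(\sigma)=\E_x[\mu_x(\sigma)A_x]$. Then
\begin{equation}\label{eq:split}
\Psi=\E_x\E_\sigma\big[\mu_x\Tr(A_xF_0^\top F_0)\big]+\E_\sigma\Tr\big(\Lambda\,(F_1^\top F+F_0^\top F_1)\big).
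\end{equation}
The function $\Tr(A_xF_0^\top F_0)$ is nonnegative and has degree at most $2\ell$ in $\sigma$. By Lemma~\ref{lem:density}(i), the first term of~\eqref{eq:split} is nonnegative.

By H\"older's inequality, the second term has absolute value at most $\|\Lambda\|_4\,\|F_1\|_2\,(\|F\|_4+\|F_0\|_4)$. We bound each factor.
\begin{itemize}
\item The function $\Lambda$ has degree at most $2\ell$. Fact~\ref{fact:hyper} and Lemma~\ref{lem:density}(ii) give $\|\Lambda\|_4\le3^\ell\cdot6\sqrt2\,w$.
\item Lemma~\ref{lem:sqrt} gives $\|F_1\|_2^2\le2\theta^\ell r^{3/2}$.
\item We have $\|F\|_4^2=\|T_\rho\Tr B\|_2\le r$. Fact~\ref{fact:hyper} then gives $\|F_0\|_4\le3^{\ell/2}\|F\|_2\le3^{\ell/2}\sqrt r$.
\end{itemize}
Multiplying these bounds, and using $(27\theta)^{\ell/2}=r^{-3/2}$, we get
\begin{equation}\label{eq:Psilower}
\Psi\ge-24\,w\,r^{5/4}(27\theta)^{\ell/2}\ge-24w.
\end{equation}

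\medskip
From~\eqref{eq:Psiupper} and~\eqref{eq:Psilower},
\[
29w\ \ge\ \rho\lambda\gamma=\frac{\gamma\,r^{-3/\ell}}{324}\sqrt{\frac{\ell}{\log m}}\;\beta^{-t/4}.
\]
Since $29\cdot324<10^4$, the theorem follows.\qed

\subsection{Proofs of the Results in the Introduction}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(i)]
By the definition of $t$, the best approximation to $\AND_k$ of degree less than $t$ has error $\alpha+\gamma$ for some $\gamma=\gamma(k,\alpha)>0$. Apply Theorem~\ref{thm:main} with $\ell=\lceil s\rceil$, which is allowed when $C$ is large enough. Then $r^{3/\ell}\le8$ and $\log m\le k\log(2d)$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:051}]
Take $s=d^{1-c}$ for a constant $0<c<1$. The bounds of Theorem~\ref{thm:fixed} become $d^{1/2+c(t-2)/4-o(1)}$ and $d^{1/2+c(t'-2)/4+o(1)}$. For large $d$, the first exceeds $d^{0.51}$ if $c>0.04/(t-2)$, and the second is below $d^{0.51}$ if $c<0.04/(t'-2)$.
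\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
If $k\le6$ and $C\ge3$, the right side is at most $1$ and there is nothing to prove. So assume $W\ge d\ge k\ge7$. Define
\[
j=\min\{k,\lfloor\log^2W\rfloor\},\qquad t=\lceil\sqrt{j/6}\,\rceil,\qquad\Xi=4W^{40/t},\qquad\ell=\Big\lfloor\frac{td}{15j^2\,\Xi}\Big\rfloor.
\]
Then $j\ge7$ and $2\le t\le j$.

We claim that $r\ge W^{\ell/3}$. This is trivial if $\ell=0$. Otherwise $1\le\ell\le td/(60j^2)$. By Fact~\ref{fact:ns}, Theorem~\ref{thm:main} applies to the $j$-way marginals with $\alpha=1/4$ and $\gamma=1/12$. There are at most $3^d$ marginals, so $\log m\le2W$. Since $W\ge7$,
\[
r^{3/\ell}\,W\ge\frac{\Xi^{t/4}}{12\cdot10^4\sqrt{2W}}\ge\frac{W^{10}}{12\cdot10^4\sqrt{2W}}\ge W^2.
\]
This proves the claim. Using $t\ge\sqrt{j/6}$ and $j^{3/2}\le\log^3W$, we obtain
\[
\log(rW)\ge\frac{\ell+1}3\log W\ge\frac{td\log W}{45j^2\,\Xi}\ge\frac{d}{111\,\Xi\,\log^2W}.
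\]
If $j=k$, then $\Xi\le4W^{98/\sqrt k}$. Otherwise $t\ge(\log W)/\sqrt{12}$, and $\Xi$ is bounded by an absolute constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:features}]
We may assume $N\le2^d$. Let $d_0=\lfloor d/2\rfloor$ and $k_0=\min\{k,d_0\}$, and label $2d_0$ of the variables by $[d_0]\times\pmo$. To a record $x\in\pmo^{d_0}$ associate the disjunction of the variables $(i,x_i)$. To a marginal $q=(I,b)$ of order at most $k_0$ associate the input whose true variables are $(i,-b_i)$ for $i\in I$. On this input the disjunction equals $1-q(x)$.

Add the constant function to the features. Fact~\ref{fact:features} then gives a $(1/4)$-relaxation of the $k_0$-way marginals on $d_0$ attributes, with size at most $2N+2$ and width $d^{O(1)}$. Now apply Theorem~\ref{thm:all}.
\end{proof}

\section{Discussion}

For fixed $k$ and even approximate degree, we have determined the best width of a semidefinite relaxation of a given size, up to logarithmic factors. It is achieved by approximating each marginal with a polynomial of least degree and then taking a moment relaxation. For every $k$, and error at most $1/4$, the relaxations of~\cite{CTUW14} are close to the smallest ones of polynomial width.

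\paragraph{Scope of the Lower Bounds.}
Width is the quantity through which Theorem~\ref{thm:project} guarantees accuracy. Our results show that this guarantee cannot be improved much by changing the relaxation. They do not show that every mechanism built on a wide relaxation is inaccurate. Nor do they cover algorithms that choose how to approximate a record after seeing the queries. Adaptive choices of this kind are known to beat polynomial approximation in the agnostic learning of disjunctions~\cite{DKR25}. On the constructive side, Theorems~\ref{thm:fixed}(ii) and~\ref{thm:project} bound the average error under any given distribution on queries, whereas the algorithm of~\cite{CTUW14} is online and has a worst-case guarantee.

\paragraph{Future Directions.}
Our bounds leave two gaps. For odd $t$, the two parts of Theorem~\ref{thm:fixed} differ by a factor of about $(d/s)^{1/4}$, and we expect the lower bound to be the truth. For all marginals at polynomial width, the logarithm of the optimal size lies between $\Omega(d/\log^2d)$ and $O(d/\log^{0.99}d)$. We do not know the correct power of the logarithm.

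\end{document}
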